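# The Optimal Rate for Abandoning Weakly Dominated Actions under Noisy Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen, White and Nguyen let regret-based agents keep trying actions of negative regret, with a probability that decays over time. We determine how fast such probabilities can decay if the agents are to abandon weakly dominated actions. There are $A\ge2$ agents, each observing only its own actions and its own bounded, noisy payoffs. Let $\delta_n$ decrease to zero with $\sqrt n\,\delta_n$ nondecreasing. We prove that the probability of a weakly dominated action at stage $n$ can be made almost surely $O(\delta_n)$, in every finite $A$-player game, if and only if $\sum_n\delta_n^{2A-1}=\infty$. The best power law is therefore exactly $n^{-1/(2A-1)}$. The lower bound holds for all payoff-based procedures. The matching procedure, which knows $A$, orders its exploration by regret and has no conditional regret against arbitrary opponents. When all agents use it, every action that is not properly rationalizable is removed at the same rate.

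**Keywords:** Multiagent systems · Reinforcement learning · Negative regret · Weak dominance · Lower bounds

## 1 Introduction

Reinforcement learning allows an agent in a repeated game to adapt using nothing but its own actions and payoffs. Hart and Mas-Colell [1] gave a procedure of this kind whose empirical play approaches the set of correlated equilibria (CE). Nguyen, White and Nguyen [2] proposed using negative regrets as well. In their rule an action that has done badly is still tried, less often the worse it has done, and such trials fade polynomially in time. The permitted exponents do not depend on the number of agents.

Convergence to CE is a permissive goal, since a CE may use weakly dominated actions or rest on incredible threats. Making costlier mistakes rarer is also the idea behind Myerson's proper equilibrium [3]. This suggests asking whether negative regrets can deliver more than CE, and how quickly exploration can then fade.

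Iterated *strict* dominance can be learned from noisy payoffs [4,5]. Higher-order dynamics eliminate weakly dominated actions in continuous time, given exact payoff vectors [6]. Move-by-move reinforcement approximates backward induction when agents see the game tree [7]. The closest lower bound is due to Fiegel et al. [8]: in two-player zero-sum games, uncoupled bandit learners cannot converge in $L^p$ faster than $n^{-1/(2+p)}$, for $0<p\le2$. We use their observation that convergence deprives the players of information. To our knowledge, the optimal rate for weak dominance has not been determined for any number of players.

Our contributions are as follows:

1. *A lower bound for all procedures.* Suppose $\sum\delta_n^{2A-1}<\infty$. We give two games with binary actions and noisy payoffs. Any procedures that remove weakly dominated actions at rate $\delta_n$ in the first converge to one, with positive probability, in the second (Theorem 3).
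2. *A matching procedure.* For regular sequences with divergent sum, exploration ordered by regret attains the rate and retains convergence to CE (Theorems 1 and 2). It yields proper rationalizability, and hence backward induction when that solution is strict, with an exponent independent of the depth of the tree.
3. *A limit of inverse weighting.* The weights used in [2] fail to give proper rationalizability in a $3\times2$ game with exact payoffs, for all parameter values (Proposition 1).

The lower bound concerns the play probabilities at each stage. It is not a bound on regret or on empirical frequencies.

## 2 Background

We first fix the model and the solution concepts.

### 2.1 Game Model

Player $a\in\{1,\dots,A\}$ has a finite action set $S_a$ and a mean payoff $U_a:\prod_bS_b\to[-1,1]$, extended linearly to distributions. A *procedure* maps each finite sequence of the player's own actions and rewards to a mixed action. At stage $n$ the players draw actions $i_n^a$ independently from the resulting mixed actions $p_n^a$. Player $a$ then observes a reward $r_n^a\in[-1,1]$. Its mean, given the past and the current profile $s_n$, is $U_a(s_n)$. The exact payoffs of [1,2] are a special case.

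Procedures *remove a set of actions at rate $\delta_n$* in a game if, almost surely, $p_n^a(k)=O(\delta_n)$ for each action $k$ in the set, where $a$ is its owner. The implied constant may depend on the game and on the sample path.

When one player is fixed we drop its index. We write $m$ for its number of actions, $y_n$ for the law of its opponents' profile given the full past, and $u_n(k)=U(k,y_n)$. We put $\bar m=\max_a|S_a|$.

### 2.2 Equilibrium States

The conditional regret of a player is
$$D_n(j,k)=\sum_{t\le n}\mathbb 1\{i_t=j\}\,\big(U(k,s_t^{-a})-U(j,s_t^{-a})\big).$$
If all players have $D_n(j,k)\le o(n)$ for all $j,k$, every limit point of the empirical distribution of play is a CE.

An action is *weakly dominated* if some mixed action does at least as well against every opposing profile and better against one.

A *ranking* $\rho$ numbers a player's actions from $1$ (first) to $m$. For $0<\varepsilon<1$ let
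$$K(\rho,\varepsilon)=\{x\ge0:\ x(k)\le\varepsilon x(l)\text{ whenever }\rho(l)<\rho(k)\}.$$
Let $\mathcal R=(\mathcal R_b)_b$ be nonempty sets of rankings. The set $Y_a(\mathcal R,\varepsilon)$ of *beliefs* consists of the finite mixtures of products $\bigotimes_{b\ne a}x_b$, where each $x_b$ is completely mixed and lies in $K(\rho_b,\varepsilon)$ for some $\rho_b\in\mathcal R_b$. A belief $y$ *supports* $\rho$ if $U_a(l,y)\ge U_a(k,y)$ whenever $\rho(l)<\rho(k)$.

Let $\mathcal R^0$ contain all rankings. Let $\mathcal R_a^{q+1}$ contain those that, for every $\varepsilon$, are supported by some belief in $Y_a(\mathcal R^q,\varepsilon)$. These sets are nonempty, because the belief sets are nested in $\varepsilon$ and there are finitely many rankings. They decrease in $q$, so they reach a limit $\mathcal R^*$ in finitely many steps.

We call an action *proper* if it is first in some ranking of $\mathcal R_a^*$, and *improper* otherwise. This is a version of proper rationalizability [9,10] that allows correlated beliefs; see [11] for a related elimination algorithm. A proper action is a best reply to a belief of full support, so every weakly dominated action is improper.

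### 2.3 Reinforcement Learning with Negative Regrets

Both [1] and [2] use the estimates
$$\hat u_n(k)=\frac{r_n\mathbb 1\{i_n=k\}}{p_n(k)},\qquad R_n(j,k)=\sum_{t\le n}p_t(j)\big(\hat u_t(k)-\hat u_t(j)\big).$$
Given the past, $\hat u_n(k)$ has mean $u_n(k)$ and second moment at most $1/p_n(k)$.

We call the rule of [2] the *inverse-weight rule*. It has parameters $0<\eta<1$, $0<\gamma<1/2$ and $0<\alpha\le1$. After playing $j$ at stage $n$, the player gives each $k\ne j$ probability $\eta n^{-\gamma}/m$, and adds two further masses:

- actions with $R_n(j,k)>0$ share $1-\eta n^{-\gamma}$ in proportion to $R_n(j,k)$;
- actions with $R_n(j,k)<0$ share $(1-\eta n^{-\gamma})n^{-\alpha}$ in proportion to $1/|R_n(j,k)|$.

Action $j$ keeps the remainder. This can be negative if row $j$ contains both signs. In such rows we allow any correction that changes the probabilities by $o(1)$ and keeps them above a positive multiple of $n^{-\gamma}$. With two actions no correction is needed.

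## 3 Algorithm

This section defines the procedure that attains the optimal rate and proves its guarantees.

### 3.1 Reinforcement Learning with Ranked Exploration

Call $(\delta_n)$ *regular* if $0<\delta_n\le1$, the sequence is nonincreasing with limit zero, and $\sqrt n\,\delta_n$ is nondecreasing. Examples are $n^{-\gamma}$ for $0<\gamma\le1/2$. Given a regular sequence, set
$$V_n=\sum_{t\le n}\delta_t^{2A-1},\qquad \varepsilon_n=\frac1{\log(9+V_n)},\qquad L_n=\log(9+n),$$
$$\lambda_n=\sqrt{\delta_n/n},\qquad b_n=L_n^{m+2}/\lambda_n,\qquad \beta_n=L_n^m\,b_n/n.$$
The player keeps two arrays, both initially zero:
$$W_n(k)=\sum_{t\le n}\delta_t^A\big(\hat u_t(k)-r_t\big),\tag{1}$$
$$Q_n(j,k)=\sum_{t\le n}\Big[\pi_t(j)\big(\hat u_t(k)-\hat u_t(j)\big)+\beta_t\tau_t(k)\Big].\tag{2}$$
At stage $n$, let $\rho_n$ rank the actions by decreasing $W_{n-1}$, breaking ties by index. Define a probability vector and a stochastic matrix by
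$$\tau_n(k)\propto\varepsilon_n^{\rho_n(k)},\qquad M_n(j,k)\propto\exp\big(\lambda_nQ_{n-1}(j,k)\big).$$
Let $\pi_n$ be the invariant distribution of $M_n$. The player uses
$$p_n=(1-\delta_n)\pi_n+\delta_n\tau_n.\tag{3}$$

### 3.2 Discussion

(a) The array $W_n$ holds weighted regrets of both signs. As in [2], a more negative regret means less exploration. Here only the order matters, so a small difference between two negative regrets produces a large ratio of probabilities. Permuted geometric weights were used by Kohlberg and Mertens [12] to obtain proper equilibria.

(b) The weight $\delta_t^A$ is the smallest relevant payoff difference, about $\delta_t^{A-1}$, divided by the variance of the estimate, about $1/\delta_t$. This choice is what reaches the endpoint $\delta_n=n^{-1/(2A-1)}$.

(c) The term $\pi_n$ follows the reduction of Blum and Mansour [13]. The bonus $\beta_t\tau_t$ is small enough to preserve no-regret and large enough to outweigh the noise in each row. It lets rarely used rows inherit what the ranking has learned.

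### 3.3 Convergence Analysis

We use the martingale strong law in the following form. If $\xi_t$ are martingale differences, $c_n\uparrow\infty$ is deterministic and $\sum\mathbf E\xi_t^2/c_t^2<\infty$, then $\sum_{t\le n}\xi_t=o(c_n)$ almost surely.

Since $1/L_n\le\varepsilon_n<1/2$, we have $\tau_n(k)\ge\varepsilon_n^m$. Therefore
$$\mathbf E\,\hat u_n(k)^2\le\varepsilon_n^{-m}/\delta_n\le L_n^m/\delta_n.\tag{4}$$
The strong law then gives, for all $j,k$,
$$\sum_{t\le n}\pi_t(j)\big(\hat u_t(k)-u_t(k)\big)=o(b_n)\quad\text{almost surely.}\tag{5}$$

**Theorem 1.** *Let $(\delta_n)$ be regular. A player using (3) has, against arbitrary opponents and almost surely,*
$$\max_{j,k}D_n(j,k)=O\Big(\sum_{t\le n}\delta_t+L_n^{2m+2}\sqrt{n/\delta_n}\Big)=o(n).$$
*If all players use (3), the empirical distribution approaches the set of CE almost surely.*

*Proof.* Put $g_t^j(k)=\pi_t(j)\hat u_t(k)+\beta_t\tau_t(k)$. Row $j$ of $M_t$ is the exponential-weights distribution for these gains, since the omitted term of (2) does not depend on $k$. Regularity gives $t\delta_t\ge\delta_1\sqrt t$. Hence $\beta_t\to0$, and $\lambda_t\|g_t^j\|_\infty\le1$ after a deterministic time.

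The function $\Phi(\lambda,G)=\lambda^{-1}\log\big(m^{-1}\sum_ke^{\lambda G(k)}\big)$ is nondecreasing in $\lambda$ and at least $\max_kG(k)-\lambda^{-1}\log m$. We telescope it along the cumulative gains, using that $\lambda_t$ decreases and that $e^x\le1+x+x^2$ for $|x|\le1$. This gives
$$\max_k\sum_{t\le n}g_t^j(k)-\sum_{t\le n}\langle M_t(j,\cdot),g_t^j\rangle\le\frac{\log m}{\lambda_n}+\sum_{t\le n}\lambda_t\|g_t^j\|_\infty^2+O(1).\tag{6}$$
By (4), $\lambda_t\mathbf E\|g_t^j\|_\infty^2/b_t=O(1/(tL_t^2))$, which is summable. By Kronecker's lemma, the right side of (6) is almost surely $o(b_n)$.

Sum (6) over the rows, comparing row $j$ with action $k$ and every other row with its own action. Since $\pi_tM_t=\pi_t$,
$$\sum_{t\le n}\pi_t(j)\big(\hat u_t(k)-\hat u_t(j)\big)\le o(b_n)+m\sum_{t\le n}\beta_t=O\big(L_n^{2m+2}\sqrt{n/\delta_n}\big).$$
Replacing $\hat u_t$ by $u_t$ costs $o(b_n)$, by (5). Replacing $\pi_t$ by $p_t$ then costs at most $2\sum_{t\le n}\delta_t$. The resulting sum differs from $D_n(j,k)$ by a martingale with bounded increments, which is $o(b_n)$. ∎

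**Theorem 2.** *Let $(\delta_n)$ be regular with $\sum\delta_n^{2A-1}=\infty$, and let all players of a finite $A$-player game use (3). Almost surely, for all large $n$, each $p_n^a$ gives the improper actions total probability at most $\delta_n$.*

The proof follows the rounds $\mathcal R^0,\mathcal R^1,\dots$. Each exclusion has a linear certificate, whose expected value at stage $n$ is at least $\delta_n^{A-1}$ times a fixed power of $\varepsilon_n$. This order does not deteriorate from one round to the next, which is why iteration leaves the exponent unchanged.

*Proof.* Here $V_n\to\infty$ and $\varepsilon_n\to0$. We show by induction on $q$ that, almost surely, for every player and all large $n$:

- (i) $\rho_n\in\mathcal R_a^q$;
- (ii) if $k$ is first in no ranking of $\mathcal R_a^q$, then $\pi_n(k)\le\exp(-cL_n^3)$ for some $c>0$.

Both hold trivially for $q=0$. Assume them for $q$, and fix a player $a$.

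For $0<\varepsilon<1$, let $K_b$ be the sum of the cones $K(\rho,\varepsilon)$ over $\rho\in\mathcal R_b^q$. Let $C_\varepsilon$ be the convex cone generated by the products $\bigotimes_{b\ne a}x_b$ with $x_b\in K_b$. For $v\in\mathbb R^{S_a}$ put $F_v(y)=\sum_kv(k)U(k,y)$. Call $v$ a *certificate* if its coordinates sum to zero and, for some $\varepsilon$, the form $F_v$ is nonnegative and not identically zero on $C_\varepsilon$.

*Step 1: existence of certificates.* Let $v_1,\dots,v_d$ have zero coordinate sums. Suppose that no $y\in Y_a(\mathcal R^q,\varepsilon)$ has $F_{v_i}(y)\ge0$ for all $i$. We claim that $-\sum_i\mu_iv_i$ is a certificate for some $\mu\ge0$.

The cone $C_\varepsilon$ has finitely many generators $z_1,\dots,z_N$. The positive multiples of beliefs in $Y_a(\mathcal R^q,\varepsilon)$ form a dense convex subset of $C_\varepsilon$. They therefore include its relative interior, and in particular every $\sum_hw_hz_h$ with all $w_h\ge1$. So the system
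$$w_h\ge1\ \text{ for all }h,\qquad\sum_hw_hF_{v_i}(z_h)\ge0\ \text{ for all }i$$
is infeasible. Farkas' lemma gives $\mu\ge0$ with $\sum_i\mu_iF_{v_i}(z_h)\le0$ for every $h$, strictly for some $h$. This proves the claim.

*Step 2: the margin.* Put $h_n=\delta_n\varepsilon_n^{\bar m}$. We claim that each certificate $v$ satisfies, for some $c>0$,
$$F_v(y_n)\ge c\,h_n^{A-1}\quad\text{for all large }n.\tag{7}$$
Choose probability vectors $x_b\in K_b$ with $F_v(\bigotimes x_b)>0$. For an opponent $b$, write $(1-\delta_n)\pi_n^b=\pi'+\pi''$, where $\pi'$ is the part on actions that are first in some ranking of $\mathcal R_b^q$. The unit vector at the first action of $\rho$ lies in $K(\rho,\varepsilon)$, so $\pi'\in K_b$. By (ii), $\pi''=o(h_n)$.

Every coordinate of $\delta_n\tau_n^b$ is at least $h_n$. For large $n$, the vector
$$z=\delta_n\tau_n^b+\pi''-\tfrac12h_nx_b$$
thus lies coordinatewise between $\frac12\delta_n\tau_n^b$ and $2\delta_n\tau_n^b$. Once $4\varepsilon_n\le\varepsilon$, it belongs to $K(\rho_n^b,\varepsilon)$, which is contained in $K_b$ by (i). Hence $p_n^b\in\frac12h_nx_b+K_b$.

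Expanding the product $y_n=\bigotimes_{b\ne a}p_n^b$ gives $y_n\in(h_n/2)^{A-1}\bigotimes x_b+C_\varepsilon$. This proves (7).

*Step 3: certificates are detected.* For a certificate $v$,
$$\langle v,W_n\rangle=\sum_{t\le n}\delta_t^AF_v(y_t)+\sum_{t\le n}\delta_t^A\langle v,\hat u_t-u_t\rangle.$$
By (7), the first sum is at least $c\,\varepsilon_n^{\bar m(A-1)}V_n-O(1)$. By (4), the terms of the second have variance $O(\delta_t^{2A-1}\varepsilon_t^{-m})$. Comparison with an integral shows that
$$\sum_t\frac{(V_t-V_{t-1})\log^m(9+V_t)}{(1+V_t)^{3/2}}<\infty,$$
so the second sum is almost surely $o(V_n^{3/4})$. As $1/\varepsilon_n$ is logarithmic in $V_n$,
$$\langle v,W_n\rangle\to+\infty.\tag{8}$$

*Step 4: statement (i) for $q+1$.* Let $\rho\notin\mathcal R_a^{q+1}$. For some $\varepsilon$, no belief in $Y_a(\mathcal R^q,\varepsilon)$ supports $\rho$. Apply Step 1 to the differences of unit vectors $e_l-e_k$ with $\rho(l)<\rho(k)$. The resulting certificate has $\langle v,W_n\rangle\le0$ whenever $\rho_{n+1}=\rho$. By (8), this happens only finitely often.

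*Step 5: statement (ii) for $q+1$.* Let $k$ be first in no ranking of $\mathcal R_a^{q+1}$. As there are finitely many rankings, for some $\varepsilon$ the action $k$ is a best reply to no belief in $Y_a(\mathcal R^q,\varepsilon)$. Apply Step 1 to the vectors $e_k-e_l$, $l\ne k$. After scaling, we obtain a certificate $v=\sigma-e_k$, where $\sigma$ is a mixed action with $\sigma(k)=0$.

Let $\sigma_{\min}$ be the least positive entry of $\sigma$. By (8), at every late stage some $l$ in the support of $\sigma$ is ranked before $k$. Hence, for large $n$,
$$\langle v,\tau_n\rangle\ge(\sigma_{\min}-\varepsilon_n)\tau_n(l)\ge\tfrac12\sigma_{\min}L_n^{-m}.$$
By (7), $F_v(y_t)\ge0$ for all large $t$. Together with (2) and (5), this gives for every row $j$
$$\langle v,Q_n(j,\cdot)\rangle\ge\tfrac12\sigma_{\min}\sum_{t\le n}\frac{b_t}t-o(b_n)\ge c\,b_n.$$
The last inequality holds because regularity bounds $b_t/b_n$ below for $n/2\le t\le n$.

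Thus some entry of row $j$ exceeds $Q_n(j,k)$ by $cb_n$, and
$$M_{n+1}(j,k)\le\exp(-c\lambda_{n+1}b_n)\le\exp(-c'L_{n+1}^3).$$
Since $\pi_{n+1}(k)=\sum_j\pi_{n+1}(j)M_{n+1}(j,k)$, statement (ii) follows.

Finally, take $q$ with $\mathcal R^q=\mathcal R^*$. The first action of $\rho_n$ is eventually proper, and $\tau_n$ gives the other actions total mass at most $\varepsilon_n$. The improper actions therefore have probability at most $\delta_n\varepsilon_n+m\exp(-cL_n^3)$, which is eventually below $\delta_n$. ∎

Now consider a finite perfect-information game without chance moves, played in strategic form. Call it *strict* if backward induction selects a unique move at every node. A strategy *allows* a node if it makes all of its owner's moves on the path to that node. It *errs* at one of its owner's nodes if it allows that node and departs there from backward induction.

**Corollary 1.** *Under the assumptions of Theorem 2, in every strict perfect-information game the erring strategies are removed at rate $\delta_n$. Almost surely, for all large $n$, stage $n$ follows the backward-induction path with conditional probability at least $1-A\delta_n$.*

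*Proof.* The link between proper rationalizability and backward induction is known [9,10]. We verify it for our definition. Suppose $k$ errs at a node $w$. Let $k'$ follow backward induction in the subtree rooted at $w$ and agree with $k$ elsewhere. We show, by induction from the leaves, that $k'$ precedes $k$ in every ranking of $\mathcal R_a^*$.

Take completely mixed $x_b\in K(\rho_b,\varepsilon)$ with $\rho_b\in\mathcal R_b^*$, for $b\ne a$. By induction, each strategy of $b$ that errs below $w$ is preceded by one that allows $w$. So, given that all opponents allow $w$, the probability that one of them errs below $w$ is at most $A\bar m\varepsilon$.

If all opponents allow $w$ and none errs below it, strictness makes $k'$ better than $k$ by a fixed positive amount. If some opponent does not allow $w$, the two strategies earn the same. For small $\varepsilon$, therefore, $k'$ is strictly better against every belief in $Y_a(\mathcal R^*,\varepsilon)$. This completes the induction.

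Erring strategies are thus improper, and Theorem 2 applies. If nobody errs, play follows the backward-induction path. ∎

## 4 Evaluation

We compare the rate of Theorem 2 with that of every other procedure, and then return to the inverse-weight rule.

### 4.1 A Lower Bound for All Procedures

Players $A,A-1,\dots,2$ in turn either stop the game (action $0$) or pass (action $1$). If all pass, player $1$ chooses $0$ or $1$. The games $G_+$ and $G_-$ have mean payoffs
$$U_1(s)=\pm\tfrac12\,s_1s_2\cdots s_A,\qquad U_b(s)=-s_bs_{b+1}\cdots s_A\quad(b\ge2).$$
Players $b\ge2$ observe their payoffs exactly. Player $1$ observes a fresh random sign in $\{-1,1\}$ with mean $U_1(s)$.

Passing is weakly dominated for each $b\ge2$. For player $1$, action $1$ is weakly dominated in $G_-$ and action $0$ in $G_+$. Both games are strict, and their erring strategies are exactly the weakly dominated ones.

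**Theorem 3.** *Let $\delta_n>0$ be any sequence with $\sum\delta_n^{2A-1}<\infty$. Suppose the players use procedures, possibly different ones, that remove weakly dominated actions at rate $\delta_n$ in $G_-$. Then in $G_+$, with positive probability, the probability that player $1$ gives to its weakly dominated action tends to one.*

The argument is a change of measure in the manner of Lai and Robbins [14]. It is applied to the observations of player $1$ alone, because the pooled observations of all players may well distinguish the two games.

*Proof.* Choose a constant $\kappa$ so that, with $d_n=\kappa\delta_n$, the event
$$E=\{p_n^a(1)\le d_n\text{ for all }a\text{ and }n\}$$
has probability at least $0.9$ in $G_-$. Choose $N$ with $\sum_{n>N}d_n^{2A-1}\le0.01$. By averaging, some history $H$ of the first $N$ stages has positive probability in $G_-$ and satisfies $\mathbf P_-(E\mid H)\ge0.9$. Both signs are always possible rewards for player $1$, so $H$ also has positive probability in $G_+$.

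Starting from $H$, *clip* each procedure by replacing $p_n^a(1)$ with $\min\{p_n^a(1),d_n\}$. Let $\tilde{\mathbf P}_\pm$ be the laws of the clipped play. Let $E_1$ be the event that clipping never changes a probability of player $1$, and $E_2$ the same event for all other players together. Clipped and original play agree until the first change. Hence $\tilde{\mathbf P}_-(E_1\cap E_2)\ge0.9$.

Condition on the observations of player $1$ before a stage $n>N$. Its action has the same law in both games, and equals $1$ with probability at most $d_n$. After action $0$, its reward is a fair sign in both games. After action $1$, its reward has a mean $\theta_\pm$ with
$$|\theta_\pm|\le\tfrac12d_n^{A-1}\le\tfrac12.$$
Indeed, given any full history, the opponents all pass with probability at most $d_n^{A-1}$, independently of player $1$'s draw.

The relative entropy between these two reward laws is at most their $\chi^2$-divergence,
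$$\frac{(\theta_--\theta_+)^2}{1-\theta_+^2}\le\tfrac43\,d_n^{2A-2}.$$
By the chain rule, the relative entropy between the laws of player $1$'s entire observation sequence is at most $\frac43\sum_{n>N}d_n^{2A-1}<0.02$. By Pinsker's inequality, their total variation distance is at most $0.1$.

The event $E_1$ is determined by that sequence, so $\tilde{\mathbf P}_+(E_1)\ge0.8$. The other players' rewards do not depend on player $1$, so their joint process has the same law in both games. Thus $\tilde{\mathbf P}_+(E_2)\ge0.9$, and $\tilde{\mathbf P}_+(E_1\cap E_2)\ge0.7$.

On this event nothing is clipped. So in the original play of $G_+$, given $H$, with probability at least $0.7$ we have $p_n^1(0)\ge1-d_n$ for all $n>N$. Since $d_n\to0$, the theorem follows. ∎

**Corollary 2.** *For regular $(\delta_n)$ and $A\ge2$, with noisy rewards allowed, the following are equivalent:*

1. $\sum\delta_n^{2A-1}=\infty$.
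2. *Some procedures remove weakly dominated actions at rate $\delta_n$ in every finite $A$-player game.*
3. *Some procedures remove improper actions at rate $\delta_n$ in every finite $A$-player game.*
4. *Some procedures remove erring strategies at rate $\delta_n$ in every strict $A$-player perfect-information game.*

*Proof.* Theorem 2 and Corollary 1 show that statement 1 implies the others. Each of the others removes the weakly dominated actions in both $G_-$ and $G_+$. By Theorem 3, the sum must then diverge. ∎

The noise in Theorem 3 can be supplied by one additional agent that does not learn and mixes uniformly over four actions. Player $1$'s sign is then a function of the action profile, and all payoffs are exact.

### 4.2 The Inverse-Weight Rule

Put $\nu=\min\{\alpha,\gamma\}$. With two actions, every probability produced by the inverse-weight rule is within $O(n^{-\nu})$ of $0$ or $1$. Suppose $\nu>1/(2A-1)$. By Theorem 3, in one of $G_\pm$ there is then, with positive probability, a weakly dominated action whose play probability has upper limit one. For the 200 agents simulated in [2], excluding this in all games with noisy payoffs requires $\nu\le1/399$.

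Slowing the decay does not make the rule reach proper actions.

**Proposition 1.** *Let player 1 receive $0,-\frac12,-1$ from actions $0,1,2$. Let player 2 receive $0$ from "out", and $0,\frac1{30},-1$ from "in" against these three actions. Payoffs are exact. Then "in" is player 2's only proper action. If both players use the inverse-weight rule, with any permitted parameters, the upper limit of its frequency is almost surely at most $\frac12$.*

*Proof.* Only the order $0,1,2$ survives for player 1. Against it, "in" is strictly better when $\varepsilon<1/30$.

Let $f_n=n^{-\alpha}+\frac23\eta n^{-\gamma}$. Since $\nu<1/2$, we have $\sum_{t\le n}f_t\le2nf_n$ for large $n$, and martingales with bounded increments are almost surely $o(nf_n)$.

Player 1 has $\hat u_t(0)=0$ and $\hat u_t(k)\le0$. So row $0$ is nonpositive, and the player leaves $0$ after stage $n$ with probability at most $f_n$. Once $j\ne0$ has been played, $R_n(j,0)$ is positive and is a largest entry of its row. The player therefore returns from $j$ to $0$ with probability at least $\frac12-o(1)$. Counting departures and returns, it spends at most $(4+o(1))nf_n$ of the first $n$ stages away from $0$.

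The strong law now gives $R_n(0,1)/n\to-\frac12$ and $R_n(0,2)/n\to-1$. Hence the move from $0$ to $2$ has probability at least $(\frac13-o(1))f_n$.

Suppose "in" has been played in at least half of the first $n$ stages. By conditional independence of the draws, the profile $(2,\text{in})$ has then occurred at least $(\frac16-o(1))nf_n$ times. So, for large $n$,
$$R_n(\text{in},\text{out})=\#(2,\text{in})-\tfrac1{30}\#(1,\text{in})\ge\big(\tfrac16-\tfrac4{30}-o(1)\big)nf_n>0.$$
At such stages player 2 repeats "in" with probability $o(1)$. Since the last time its frequency was below $\frac12$, it has therefore repeated "in" only $o(n)$ times. Its total count is at most $n/2+o(n)$. ∎

## 5 Conclusion

Exploration guided by negative regrets can strengthen convergence to CE to include proper rationalizability and, in strict games, backward induction. Under noisy payoffs the optimal power law is $n^{-1/(2A-1)}$. The whole cost is already incurred by one round of weak dominance, and the exponent depends only on the number of agents.

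Our bounds are asymptotic, and the time after which they hold depends on the game. Finite-time versions remain open. So does the optimal rate when payoffs are exact and every agent learns, where Theorem 2 still applies but Theorem 3 does not.

## References

1. Hart, S., Mas-Colell, A.: A reinforcement procedure leading to correlated equilibrium. In: Economics Essays, pp. 181–200. Springer (2001)
2. Nguyen, D.D., White, L.B., Nguyen, H.X.: Adaptive multiagent reinforcement learning with non-positive regret. In: AI 2016. LNAI, vol. 9992, pp. 29–41. Springer (2016)
3. Myerson, R.B.: Refinements of the Nash equilibrium concept. Int. J. Game Theory **7**, 73–80 (1978)
4. Wu, J., Xu, H., Yao, F.: Uncoupled bandit learning towards rationalizability: benchmarks, barriers, and algorithms. arXiv:2111.05486
5. Wang, Y., Kong, D., Bai, Y., Jin, C.: Learning rationalizable equilibria in multiplayer games. In: ICLR (2023)
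6. Laraki, R., Mertikopoulos, P.: Higher order game dynamics. J. Econ. Theory **148**, 2666–2695 (2013)
7. Jehiel, P., Samet, D.: Learning to play games in extensive form by valuation. J. Econ. Theory **124**, 129–148 (2005)
8. Fiegel, C., Ménard, P., Kozuno, T., Valko, M., Perchet, V.: The harder path: last iterate convergence for uncoupled learning in zero-sum games with bandit feedback. arXiv:2604.16087
9. Schuhmacher, F.: Proper rationalizability and backward induction. Int. J. Game Theory **28**, 599–615 (1999)
10. Asheim, G.B.: Proper rationalizability in lexicographic beliefs. Int. J. Game Theory **30**, 453–478 (2001)
11. Perea, A.: An algorithm for proper rationalizability. Games Econ. Behav. **72**, 510–525 (2011)
12. Kohlberg, E., Mertens, J.-F.: On the strategic stability of equilibria. Econometrica **54**, 1003–1037 (1986)
13. Blum, A., Mansour, Y.: From external to internal regret. J. Mach. Learn. Res. **8**, 1307–1324 (2007)
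14. Lai, T.L., Robbins, H.: Asymptotically efficient adaptive allocation rules. Adv. Appl. Math. **6**, 4–22 (1985)
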